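\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\K{\mathbb K}
\newcommand{\HH}{\mathfrak H}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\be}{\mathbf e}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

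\title[Hurwitz stability without self-adjointness]%
{Herglotz-Nevanlinna functions and Hurwitz stability without self-adjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhan characterized the Hurwitz stability of a monic matrix polynomial by Herglotz-Nevanlinna conditions on the ratio of its odd and even parts, assuming that this ratio is self-adjoint. We remove both hypotheses by means of a polynomial multiplier. An arbitrary regular $p\times p$ matrix polynomial $F$ of degree $n\geq1$ is Hurwitz stable if and only if $GF$ satisfies such conditions for some $G$ of degree at most $np$ for even $n$, or $(n-1)p+1$ for odd $n$. This bound is optimal for all $n$ and $p$. For real monic $F$ the degree $\lfloor np/2\rfloor$ suffices, and it is optimal when $n$ and $p$ are even. The criterion extends to monic polynomials whose coefficients are bounded Hilbert space operators. In that setting the degree of $G$ is bounded, independently of the dimension, in terms of the norm and the decay time of the companion operator, and the bound is optimal up to an absolute factor.
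\end{abstract}

\maketitle

\section{Introduction}\label{SectionIntro}

In what follows $n$ and $p$ are positive integers, $\C_+$ is the open upper half-plane and $\be_1,\dots,\be_p$ is the standard basis of $\C^p$. All operators are bounded and act on a nonzero complex Hilbert space $\HH$ unless other spaces are indicated; $p\times p$ matrices correspond to $\HH=\C^p$. We write $A\succeq0$ if $A$ is self-adjoint and nonnegative, and $A\succ0$ if it is in addition invertible. An operator $A$ is \emph{bounded below} if $\|Ah\|\geq c\|h\|$ for some $c>0$ and all $h$. A holomorphic operator function $R$ on $\C_+$ with $\Im R(z)\succeq0$ is a \emph{Herglotz-Nevanlinna function}.

Consider an operator polynomial of degree $n$,
\begin{equation}\label{EqF}
F(z)=\sum_{k=0}^nA_kz^{n-k}=F_e(z^2)+zF_o(z^2),\qquad A_0\neq0,
\end{equation}
with \emph{even part} $F_e$ and \emph{odd part} $F_o$. Its \emph{spectrum} $\sigma(F)$ consists of the points where $F(z)$ is not invertible; for matrices these points are the \emph{zeros} of $F$. The polynomial is \emph{monic} if $A_0=I$, and \emph{Hurwitz stable} if $\sigma(F)$ lies in the open left half-plane. A matrix polynomial is \emph{regular} if $\det F\not\equiv0$. We put
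\[
F^\vee(z):=F(\bar z)^*,\qquad F^\sharp(z):=F^\vee(-z),\qquad R_F(z):=-F_o(z)F_e(z)^{-1}.
\]
We say that $F$ \emph{satisfies} (HN) if the following four conditions hold:
\begin{enumerate}
\item[(a)] $\sigma(F_e)\subseteq(-\infty,0)$;
\item[(b)] $F_e$ and $F_o$ are right coprime, that is, $\col(F_e(z),F_o(z))$ is bounded below for each $z\in\C$;
\item[(c)] $R_F$ is a Herglotz-Nevanlinna function;
\item[(d)] $R_F(t)\preceq0$ for $t>0$.
\end{enumerate}
For real scalar polynomials it is classical that these conditions express Hurwitz stability \cite[Chapter XV]{Gan}. Zhan obtained the following matrix version.

\begin{theorem*}[{\cite[Theorem 3.6]{Zhan}}]
Let $F$ be a monic matrix polynomial such that $F_e$ is regular and $R_F$ is self-adjoint, i.e. $R_F(z)=R_F(\bar z)^*$. Then $F$ is Hurwitz stable if and only if {\rm(a)--(c)} hold, $F_o$ is regular in the case of even degree, and $\lim_{z\to\infty}R_F(z)\prec0$ in the case of odd degree.
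\end{theorem*}

The self-adjointness of $R_F$ amounts to the identity $F_e^\vee F_o=F_o^\vee F_e$. The difference of its two sides is the odd part of $F^\sharp F$. We therefore call $F$ \emph{balanced} if $F^\sharp F$ is an even polynomial. This holds for every real scalar polynomial, but it is a severe restriction for matrices: $zI+A$ is balanced only if $A=A^*$.

The same restriction, phrased through Hermitian Markov parameters, underlies the Hankel criteria of Zhan and Dyachenko \cite{ZD} and the criteria via Stieltjes functions of Zhan and Hu \cite{ZH}. Ni, Hu and Zhan \cite{NHZ} and Zhan, Ni, Ke and Hu \cite{ZNKH} have freed the Hankel criteria from monicity, while still requiring Hermitian Markov parameters. To reach further polynomials, Choque-Rivero \cite{CR} looks for a $Q$ such that $F(z^2)+zQ(z^2)$ is of Hurwitz type. This gives a sufficient condition for the stability of $F$, which can be met only if all zeros of $F$ are real. Criteria with no symmetry hypothesis do exist in other forms. The Bezoutian criterion of Lerer and Tismenetsky \cite{LT} needs a second factorization of $F^\sharp F$, and Willems and Fuhrmann \cite{WF} develop a Lyapunov theory for high-order equations. These are not criteria on even and odd parts.

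We keep the conditions (HN) and apply them to a left multiple $GF$. The model is the passage from a complex scalar polynomial $f$ to the real polynomial $f^\vee f$. For matrices, $G=(\det F)^\vee\adj F$ always makes $GF$ balanced. However, this choice only returns the problem to the determinant, has degree $(2p-1)n$ for monic $F$, and has no meaning for operators. The questions are thus how small the degree of $G$ can be, and whether $G$ exists in infinite dimension. Set
\[
\nu(n,p):=\begin{cases}np,& n\text{ even},\\ (n-1)p+1,& n\text{ odd}.\end{cases}
\]

\begin{theorem}\label{ThmMatrixMult}
Let $F$ be a $p\times p$ matrix polynomial of degree $n$ with no zeros on the imaginary axis.
\begin{enumerate}
\item[(i)] There is a Hurwitz stable $G$ with $\deg G\leq\nu(n,p)$ such that $GF$ is balanced. If $F$ is monic, then $G$ can be taken monic.
\item[(ii)] If $F$ is real, monic and Hurwitz stable, then $G$ can be taken real, monic and Hurwitz stable with $\deg G\leq\lfloor np/2\rfloor$.
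\item[(iii)] For all $n,p$ there is a monic Hurwitz stable $F$ such that every regular $G$ with $GF$ balanced has degree at least $\nu(n,p)$. For even $n$ and $p$ there is a real monic Hurwitz stable $F$ for which every such $G$ has degree at least $np/2$.
\end{enumerate}
\end{theorem}

For $n\geq2$ the optimal degree grows with $p$, so the operator case does not follow by a passage to the limit. The dimension can nevertheless be replaced by the decay time of the associated differential equation. For monic $F$, let $C_F$ be the companion operator on $\HH^n$,
\[
C_F(x_0,\dots,x_{n-1}):=\Bigl(x_1,\dots,x_{n-1},-\sum_{k=0}^{n-1}A_{n-k}x_k\Bigr).
\]
Recall that $\sigma(C_F)=\sigma(F)$; see \cite{Rod}. Hence $F$ is Hurwitz stable exactly when
\begin{equation}\label{EqT}
\|\ee^{TC_F}\|\leq\tfrac12\quad\text{for some }T>0.
\end{equation}

\begin{theorem}\label{ThmOperatorMult}
\begin{enumerate}
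\item[(i)] Let $F$ be a monic operator polynomial and let $T$ be as in \eqref{EqT}. There is a monic Hurwitz stable $G$ with $\deg G\leq\lceil \ee\, T\|C_F\|\rceil$ such that $GF$ is balanced.
\item[(ii)] For every even $p$ there are a real monic quadratic $p\times p$ matrix polynomial $F$ and a number $T$ as in \eqref{EqT} such that every regular $G$ with $GF$ balanced satisfies $\deg G\geq p/2\geq T\|C_F\|/3000$.
\end{enumerate}
\end{theorem}

These two theorems lead to our main results, Theorems \ref{ThmMain} and \ref{ThmMainOperator}. \emph{A regular matrix polynomial, or a monic operator polynomial, is Hurwitz stable if and only if one of its left multiples satisfies} (HN), and the multiplier obeys the degree bounds above. Under Zhan's hypotheses the multiplier is $I$. For a generic monic Hurwitz stable complex matrix polynomial its least degree is $n$, whatever the size $p$ (Corollary \ref{CorGeneric}). Our construction involves a spectral factorization, and we make no claim about its computational cost.

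Section \ref{SectionMult} contains the proofs of Theorems \ref{ThmMatrixMult} and \ref{ThmOperatorMult}. In Section \ref{SectionMain} we prove the criterion for balanced polynomials in the required generality and deduce the main results.

\section{Proof of the multiplier theorems}\label{SectionMult}

The product $GF$ is balanced when $F^\sharp WF$ is even for $W=G^\sharp G$, and this condition is linear in $W$. We shall find a solution $W$ that is positive on the imaginary axis and then factor it by the following known result.

\begin{theorem*}[\textit{Operator Fej\'er-Riesz theorem} \cite{Ros,RR}]
Let $\Phi(\zeta)=\sum_{|j|\leq g}\Phi_j\zeta^j\succeq0$ for $|\zeta|=1$. Then $\Phi=P^*P$ on the unit circle for an operator polynomial $P$ of degree at most $g$ which is outer: the closure of $PH^2(\HH)$ is $H^2(\mathfrak M)$ for some closed subspace $\mathfrak M\subseteq\HH$.
\end{theorem*}

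We record its standard half-plane form.

\begin{lemma}\label{LemFactor}
Let $W$ be an operator polynomial of degree at most $2g$ with $W(\ii\omega)\succ0$ for all $\omega\in\R$.
\begin{enumerate}
\item[(i)] If $\HH=\C^p$, then $W=G^\sharp G$ for a Hurwitz stable $G$ of degree at most $g$.
\item[(ii)] If $\HH$ is arbitrary and the coefficient of $z^{2g}$ in $W$ is $(-1)^gI$, then $W=G^\sharp G$ for a unique monic Hurwitz stable $G$ of degree $g$. If $W$ is a real matrix polynomial, so is $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=(1-\zeta)/(1+\zeta)$. On the unit circle $\Phi(\zeta):=|1+z|^{-2g}W(z)$ is a trigonometric polynomial of degree at most $g$, and $\Phi(\zeta)\succ0$ for $\zeta\neq-1$. Let $P$ be its outer factor and put $G(z):=(1+z)^gP\bigl(\frac{1-z}{1+z}\bigr)$, so that $W=G^\sharp G$.

In case (i), $P$ is invertible on the circle except possibly at $-1$. Thus $\mathfrak M=\C^p$ and $P$ is invertible in the open disc, so $G$ is Hurwitz stable.

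In case (ii) we have $\Phi(-1)=I$, so $P$ is uniformly bounded below on the circle. Multiplication by $P$ is then a bijection of $H^2(\HH)$ onto $H^2(\mathfrak M)$. Its inverse commutes with the shift, and so is multiplication by a bounded holomorphic function. Hence $P(\zeta):\HH\to\mathfrak M$ is invertible on the closed disc, and $P(-1)$ is unitary between these spaces. The polynomial $P(-1)^{-1}G$ is as required. If $G_1,G_2$ are two such factors, then $G_1G_2^{-1}=(G_1^\sharp)^{-1}G_2^\sharp$ is entire and tends to $I$ at infinity, so $G_1=G_2$. Conjugating the coefficients now gives the last assertion.
\end{proof}

We turn to the even left multiples of a regular $p\times p$ matrix polynomial \eqref{EqF} with coefficients over $\K$. Here $\K=\C$, except in the proof of Theorem \ref{ThmMatrixMult}(ii), where $\K=\R$. Consider the $\K[z^2]$-module
\[
\mathcal K:=\{k\in\K[z]^{1\times p}:\ kF\text{ is even}\}.
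\]
The map $k\mapsto kF$ embeds $\mathcal K$ in $\K[z^2]^{1\times p}$, and $\mathcal K$ contains the rows of $\det F(-z)\adj F(z)$. So $\mathcal K$ is free of rank $p$.

As in Forney's theory of minimal bases \cite{For}, choose a basis $k_1,\dots,k_p$ with the least possible sum of the degrees $\kappa_1\leq\dots\leq\kappa_p$. The leading coefficients of those $k_i$ whose degrees have a given parity are linearly independent, since a dependence would allow us to lower one degree. Consequently, for scalar polynomials $a_i$,
\begin{equation}\label{EqDegree}
\deg\sum_ia_i(z^2)k_i(z)=\max_{i:\,a_i\neq0}\,(2\deg a_i+\kappa_i).
\end{equation}
Let $K$ be the matrix with rows $k_1,\dots,k_p$, and define the matrix polynomial $L$ by
\begin{equation}\label{EqKL}
K(z)F(z)=L(z^2).
\end{equation}
This is a matrix form of Graeffe's root-squaring.

\begin{lemma}\label{LemK}
With this notation the following statements hold.
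\begin{enumerate}
\item[(i)] $\sum_i\kappa_i\leq np$ and $\kappa_p\leq\nu(n,p)$.
\item[(ii)] $\sigma(L)\subseteq\{\lambda^2:\lambda\in\sigma(F)\}$. If $F$ has no zeros on the imaginary axis, neither has $K$.
\item[(iii)] If $F$ is monic, then $\kappa_i\equiv n\pmod 2$ for all $i$, and
\begin{equation}\label{EqGamma}
K(z)=\diag(z^{\kappa_i})\bigl(\Gamma+O(1/z)\bigr),\qquad z\to\infty,
\end{equation}
with $\Gamma$ invertible. The polynomial $K_1:=\Gamma^{-1}\diag\bigl((z^2-1)^{(\kappa_p-\kappa_i)/2}\bigr)K$ is monic of degree $\kappa_p$, and $K_1F$ is even.
\item[(iv)] If $F$ is monic and Hurwitz stable, then $\sum_i\kappa_i=\deg\det L=np$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V_m$ be the space of $k\in\mathcal K$ with $\deg k\leq m$, and let $m\geq\kappa_p$. By \eqref{EqDegree}, $\dim V_m=\sum_i(\lfloor(m-\kappa_i)/2\rfloor+1)$, whence
\[
\dim V_m+\dim V_{m+1}=p(m+2)-\sum_i\kappa_i .
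\]
On the other hand, $V_m$ is defined in a space of dimension $p(m+1)$ by $p$ linear equations for each odd integer in $[0,m+n]$. Together $V_m$ and $V_{m+1}$ involve $p(2m+3)$ unknowns and $p(m+n+1)$ equations. So the left-hand side is at least $p(m+2)-np$, which gives $\sum_i\kappa_i\leq np$.

Let $n$ be odd and let $r$ be the number of vanishing $\kappa_i$. The corresponding $k_i$ are independent constant rows with $k_iA_0=0$, so $\rank A_0\leq p-r$. For the even one $m'$ of the numbers $m,m+1$, the $p$ equations attached to $z^{m'+n}$ have rank at most $p-r$. The count therefore improves to $\sum_i\kappa_i\leq np-r$. Either $r=p$ and $\kappa_p=0$, or $\kappa_p\leq np-r-(p-1-r)=(n-1)p+1$.

(ii) Expressing the rows of $\det F(-z)\adj F(z)$ in the basis, we get
\[
\det F(z)\det F(-z)I=Y(z^2)L(z^2)
\]
for a matrix polynomial $Y$. This proves the inclusion, and \eqref{EqKL} gives the rest.

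(iii) The even row $k_iF$ has degree $\kappa_i+n$. So all $\kappa_i$ have the parity of $n$, and the leading coefficients of all $k_i$ are independent. The assertions on $K_1$ follow at once.

(iv) The nonzero polynomial $\det K\det F$ is even, hence divisible by $\det F(-z)$. The latter is coprime to $\det F(z)$ and so divides $\det K$. Thus $np\leq\deg\det K\leq\sum_i\kappa_i\leq np$, and $\deg\det L=np$ by \eqref{EqKL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMatrixMult}(i)]
By Lemma \ref{LemK}(ii), $W:=K^\sharp K$ is positive definite on the imaginary axis, and $F^\sharp WF=L^\vee(z^2)L(z^2)$ is even. Lemma \ref{LemFactor}(i) supplies a Hurwitz stable $G$ such that $GF$ is balanced and
\begin{equation}\label{EqKappa}
\deg G\leq\kappa_p\leq\nu(n,p).
\end{equation}
For monic $F$, take $W:=K_1^\sharp K_1$ and use Lemma \ref{LemFactor}(ii) instead.
\end{proof}

In the real case we lower the degree by inserting a rational weight between $K^\sharp$ and $K$.

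\begin{proof}[Proof of Theorem \ref{ThmMatrixMult}(ii)]
For $p=1$ take $G=1$. Let $p\geq2$, $g:=\lfloor np/2\rfloor$ and $\K=\R$. If $\kappa_p\leq g$, the preceding proof already gives a real monic $G$ as required. Assume that $\kappa_p>g$. For $i<p$ the number $\kappa_i+\kappa_p$ is even and at most $np$, hence at most $2g$; in particular $\kappa_i<g$. So the integers
\[
d_{ij}:=g-\tfrac12(\kappa_i+\kappa_j)
\]
satisfy $d_{ij}\geq0$ for $(i,j)\neq(p,p)$, and $d_{ii}\geq1$ for $i<p$.

Let $\Delta:=\det L$. Write $(\adj L)\be_p=\varphi v$, where $\varphi$ is the greatest common divisor of the entries of this column. Since $\varphi Lv=\Delta\be_p$, the polynomial $\varphi$ divides $\Delta$. By Lemma \ref{LemK}(ii), neither vanishes on $(-\infty,0]$. Hence $\varphi(z^2)$ has exactly $\deg\varphi$ zeros in the open right half-plane, counted with multiplicities. Taking adjugates in \eqref{EqKL} gives
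\[
\varphi(z^2)F(z)v(z^2)=\det F(z)\,(\adj K(z))\be_p .
\]
As $F$ is Hurwitz stable, every entry of the nonzero column $(\adj K)\be_p$ has all these zeros. Up to sign, these entries are minors of the first $p-1$ rows of $K$. Therefore $\deg\varphi\leq np-\kappa_p$, and
\[
s:=g-\kappa_p+np-2\deg\varphi\geq g+\kappa_p-np\geq2g+1-np\geq0 .
\]

Choose a real polynomial row $x$ with $xv=1$ and put $a:=x\adj L$. Then $aL=\Delta x$, and the last entry of $a$ is $\varphi$. For real $c\neq0$ define
\[
M_0(w):=c\,(1-w)^s\,\frac{a(w)^{\rm T}a(w)}{\Delta(w)} .
\]
This real symmetric rational matrix has no poles on $(-\infty,0]$, and $M_0L$ is a polynomial. Its $(p,p)$ entry $c(1-w)^s\varphi^2/\Delta$ does not vanish on $(-\infty,0]$. By Lemma \ref{LemK}(iv), this entry is asymptotic at infinity to a nonzero multiple of $w^{d_{pp}}$.

Put $E:=\diag\bigl((-1)^{(\kappa_i-n)/2}\bigr)$ and $\Lambda:=E(\Gamma\Gamma^{\rm T})^{-1}E\succ0$. Fix $c$ so that $(1-w)^{-d_{pp}}(M_0)_{pp}\to\Lambda_{pp}$ as $w\to\infty$. Given $\tau\geq0$, form $M$ from $M_0$ by replacing the polynomial part of each entry with $(i,j)\neq(p,p)$ by
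\[
\Lambda_{ij}(1-w)^{d_{ij}}+\tau\delta_{ij}(1-w)^{d_{ij}-1},
\]
where $\delta_{ij}$ is the Kronecker symbol. These expressions are polynomials, so $M$ is symmetric and $ML$ is still a polynomial. For $w\leq0$ the matrix $M(w)$ is congruent to
\[
\bigl[(1-w)^{-d_{ij}}M_{ij}(w)\bigr]_{i,j=1}^p=\widetilde M(w)+\frac{\tau}{1-w}\diag(1,\dots,1,0).
\]
Here $\widetilde M$ does not depend on $\tau$, is continuous on $(-\infty,0]$, tends to $\Lambda$ at infinity, and has a positive $(p,p)$ entry. The displayed matrix is positive definite on some ray $(-\infty,-w_0]$ for every $\tau\geq0$. On $[-w_0,0]$ it is positive definite for large $\tau$, as the Schur complement of the $(p,p)$ entry shows. Fix such a $\tau$ and let
\[
W(z):=K^\sharp(z)M(z^2)K(z)=K^\sharp(z)\,(ML)(z^2)\,F(z)^{-1}.
\]

The second expression shows that $W$ has no poles in the closed right half-plane. Since $W=W^\sharp$, it is a real polynomial. It is positive definite on the imaginary axis, and $F^\sharp WF=(L^{\rm T}ML)(z^2)$ is even. Finally, $(-z)^{\kappa_i}z^{\kappa_j}(-z^2)^{d_{ij}}=(-1)^gE_{ii}E_{jj}z^{2g}$, so \eqref{EqGamma} yields
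\[
W(z)=(-1)^gz^{2g}\bigl(\Gamma^{\rm T}E\Lambda E\Gamma+O(1/z)\bigr)=(-1)^gz^{2g}\bigl(I+O(1/z)\bigr).
\]
Lemma \ref{LemFactor}(ii) completes the proof.
\end{proof}

The lower bounds rest on the following observation.

\begin{lemma}\label{LemLower}
Let $F$ be a matrix polynomial with $F(z)v(z)=(z-\lambda)^du$, where $v$ is an even vector polynomial, $u$ is a nonzero constant vector and $\lambda\notin\R\cup\ii\R$. If $G$ is regular and $GF$ is balanced, then $\deg G\geq d$.
\end{lemma}

\begin{proof}
The scalar polynomial $\psi:=u^*G^\sharp Gu$ is nonzero, because $\psi(\ii\omega)=\|G(\ii\omega)u\|^2$. The polynomial
\[
v^\sharp(GF)^\sharp GFv=(-z-\bar\lambda)^d(z-\lambda)^d\psi(z)
\]
is even, so it has zeros of order at least $d$ at $-\lambda$ and $\bar\lambda$. The four points $\pm\lambda,\pm\bar\lambda$ are distinct. Hence $2d\leq\deg\psi\leq2\deg G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMatrixMult}(iii)]
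Let $\lambda:=-1+\ii$ and $m:=2\lfloor n/2\rfloor$. If $m=0$, put $F_0:=I$ and $v:=\be_p$. Otherwise write
\[
(z-\lambda)^{mp}=z^{mp}+\sum_{j=1}^pg_j(z)z^{m(j-1)},\qquad\deg g_j<m,
\]
and put
\[
F_0(z):=z^mI-\sum_{j=1}^{p-1}\be_j\be_{j+1}^{\rm T}+\sum_{j=1}^pg_j(z)\be_p\be_j^{\rm T},\qquad
v(z):=\sum_{j=1}^pz^{m(j-1)}\be_j .
\]
Then $F_0$ is monic of degree $m$, $v$ is even and $F_0v=(z-\lambda)^{mp}\be_p$. Also $\det F_0=(z-\lambda)^{mp}$; for $m>0$ this is seen by replacing the first column of $F_0$ with $F_0v$. So $F:=(z-\lambda)^{n-m}F_0$ is monic and Hurwitz stable of degree $n$, and $Fv=(z-\lambda)^{\nu(n,p)}\be_p$. Lemma \ref{LemLower} gives the first assertion.

For even $n$ and $p$, let $F_1,v_1$ be the pair just constructed in size $p/2$, and let $\overline{F_1}$ have the complex conjugate coefficients. The polynomial
\[
F:=U\diag(F_1,\overline{F_1})U^*,\qquad U:=\frac1{\sqrt2}\begin{bmatrix}I&I\\-\ii I&\ii I\end{bmatrix},
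\]
is real, monic and Hurwitz stable. Lemma \ref{LemLower} applies to it with $v=U\col(v_1,0)$ and $d=np/2$.
\end{proof}

In the absence of conjugate zeros, the first inequality in \eqref{EqKappa} is optimal for each individual monic stable polynomial.

\begin{proposition}\label{ProExact}
Let $F$ be a monic Hurwitz stable matrix polynomial with $\sigma(F)\cap\{\bar\lambda:\lambda\in\sigma(F)\}=\emptyset$. If $G$ is regular and $GF$ is balanced, then $\deg G\geq\kappa_p$.
\end{proposition}

\begin{proof}
Write $(GF)^\sharp GF=\Psi(z^2)$, so that $\Psi=\Psi^\vee$. The rows of $F^\sharp G^\sharp G$ belong to $\mathcal K$, hence $\Psi=VL$ for a matrix polynomial $V$. Put
\[
M:=(L^\vee)^{-1}\Psi L^{-1}=(L^\vee)^{-1}V=V^\vee L^{-1}.
\]
By Lemma \ref{LemK}(ii), a pole of $M$ would give $\lambda,\mu\in\sigma(F)$ with $\lambda=\pm\bar\mu$. One sign is excluded by hypothesis and the other by stability. Thus $M$ is a polynomial, and $G^\sharp G=K^\sharp M(z^2)K$. By \eqref{EqGamma},
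\[
M_{pp}(-\omega^2)=\|G(\ii\omega)K(\ii\omega)^{-1}\be_p\|^2=O\bigl(\omega^{2(\deg G-\kappa_p)}\bigr),\qquad\omega\to+\infty .
\]
The left-hand side is a nonzero polynomial, so $\deg G\geq\kappa_p$.
\end{proof}

Now let $F$ be a monic operator polynomial of degree $n$. Write $C:=C_F$ and let $X:\HH^n\to\HH$ be the map $x\mapsto x_0$, so that $XC^kx=x_k$ for $k<n$. A polynomial $\sum_jB_jz^j$, with coefficients acting from $\HH$ to any Hilbert space, is right divisible by $F$ if and only if
\begin{equation}\label{EqDiv}
\sum_jB_jXC^j=0 .
\end{equation}
Indeed, the sum vanishes for left multiples of $F$, and for a remainder of degree less than $n$ it is the row of coefficients. Even multiples of $F$ are thus governed by the operators
\[
O_N:=\col\bigl(XC^{2j}\bigr)_{j=0}^{N-1}:\HH^n\to\HH^N .
\]
They send a solution of $F(d/dt)y=0$ to its first $N$ derivatives of even order at $0$. The next lemma expresses the fact that a nonzero solution of a stable equation cannot be nearly odd on a long interval.

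\begin{lemma}\label{LemObs}
Let $T$ be as in \eqref{EqT}, $\mu:=\lceil\ee\,T\|C\|\rceil$ and $N:=\lfloor(\mu+n)/2\rfloor$. Then $O_N$ is bounded below.
\end{lemma}

\begin{proof}
Let $J:=\diag((-1)^kI)_{k=0}^{n-1}$ and
\[
\Theta:=\sum_{m=0}^{\mu-1}\frac{T^m}{m!}\bigl(I+(-1)^mJ\bigr)C^m .
\]
The $k$th block row of $(I+(-1)^mJ)C^m$ is $2XC^{m+k}$ if $m+k$ is even, and zero otherwise. Since $m+k\leq\mu+n-2$, we have $\Theta=YO_N$ for some operator $Y$.

Put $b:=T\|C\|$, so that $0<b\leq\mu/\ee$. From $\mu!\geq\sqrt{2\pi}\,(\mu/\ee)^\mu$ we obtain
\[
\|\ee^{TC}+J\ee^{-TC}-\Theta\|\leq2\sum_{m\geq\mu}\frac{b^m}{m!}\leq\frac{2}{1-\ee^{-1}}\,\frac{b^\mu}{\mu!}\leq\frac{2}{(1-\ee^{-1})\sqrt{2\pi}}<\frac43 .
\]
By \eqref{EqT}, $\|J\ee^{-TC}x\|\geq2\|x\|$ and $\|\ee^{TC}x\|\leq\frac12\|x\|$. Hence $\|YO_Nx\|\geq\frac16\|x\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOperatorMult}(i)]
Take $\mu$ and $N$ from Lemma \ref{LemObs}. Since $O_N$ is left invertible, there are operators $L_j$ with $XC^{2N}+\sum_{j<N}L_jXC^{2j}=0$. Put $L(w):=w^NI+\sum_{j<N}L_jw^j$. By \eqref{EqDiv}, $L(z^2)$ is right divisible by $F$. It may have spectrum on the imaginary axis, so we need a second even multiple.

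The operator $O_{N+1}$ is bounded below and so has closed range. Let $P$ be the orthogonal projection of $\HH^{N+1}$ onto the orthogonal complement of this range, and put
\[
Q(w):=P\col(w^jI)_{j=0}^N=\sum_{j=0}^NQ_jw^j .
\]
As $\sum_jQ_jXC^{2j}=PO_{N+1}=0$, the polynomial $Q(z^2)$ is right divisible by $F$ as well.

We claim that $Q(w)$ is bounded below for each $w\leq0$. Given $h\in\HH$, write $\col(w^jh)_{j=0}^N=O_{N+1}x+r$, where $r=(r_0,\dots,r_N)=Q(w)h$. Then
\[
XC^{2j}(C^2-wI)x=wr_j-r_{j+1},\qquad j=0,\dots,N-1 .
\]
The operator $C^2-wI$ is invertible, because $C$ has no spectrum on the imaginary axis, and $O_N$ is bounded below. Thus $\|x\|\leq c\|r\|$ with $c$ independent of $h$. Since $h=Xx+r_0$, we get $\|h\|\leq(c+1)\|r\|$, as claimed.

Since $\|Q_N\|\leq1$, we may put $D:=(I-Q_N^*Q_N)^{1/2}$ and define a polynomial $\widehat K$ by
\[
\widehat K(z)F(z)=\begin{bmatrix}Q(z^2)\\ DL(z^2)\end{bmatrix}.
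\]
It has degree $g:=2N-n\leq\mu$, and its leading coefficient $\col(Q_N,D)$ is an isometry. By the claim, $\widehat K(\ii\omega)$ is bounded below for every real $\omega$. So Lemma \ref{LemFactor}(ii) applies to $W:=\widehat K^\sharp\widehat K$. As $\widehat KF$ is even, so is $F^\sharp WF$, and the factor $G$ of $W$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOperatorMult}(ii)]
Let $p=2q$, $\omega_k:=1+k/p$ for $k=1,\dots,p$, $\Omega:=\diag(\omega_k)$ and $\chi(w):=\prod_k(w-\omega_k^2)$. Let $h\in\R^p$ have the entries $|\chi'(\omega_k^2)|^{-1/2}$, and let $\Sigma:=\diag(\operatorname{sign}\chi'(\omega_k^2))$. The vectors $\Omega^{2j}h$, $0\leq j<p$, are linearly independent. Denote by $\mathcal V$ the span of the first $q$ of them, and by $\Pi$ the orthogonal projection onto $\mathcal V^\perp$.

Lagrange interpolation gives $\sum_k\omega_k^{2m}/\chi'(\omega_k^2)=0$ for $0\leq m\leq p-2$. Hence $\Sigma\mathcal V=\mathcal V^\perp$, that is, $\Pi+\Sigma\Pi\Sigma=I$. So all diagonal entries of $\Pi$ equal $\frac12$. We take
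\[
F(z):=z^2I+p^{-1}z\Pi+\Omega^2,\qquad\text{for which }\|C_F\|\leq5 .
\]

To estimate the decay time we compare damped and undamped solutions, following an idea of Haraux \cite{Har}. Let $F(d/dt)y=0$ and $\mathcal E:=\|y'\|^2+\|\Omega y\|^2$, so that $\mathcal E'=-2p^{-1}\|\Pi y'\|^2$. Let $u$ solve $u''+\Omega^2u=0$ with the same initial data. Put $\tau:=2\pi p$ and let $\|\cdot\|_2$ be the norm of $L^2(0,\tau)$. We have $u_k'=a_k\ee^{\ii\omega_kt}+b_k\ee^{-\ii\omega_kt}$ with $\mathcal E(0)=2\sum_k(|a_k|^2+|b_k|^2)$. These $2p$ exponentials are orthogonal on $(0,\tau)$, so $\|\Pi u'\|_2^2=\tau\mathcal E(0)/4$. Moreover,
\[
y'(t)-u'(t)=-\frac1p\int_0^t\cos\bigl((t-s)\Omega\bigr)\,\Pi y'(s)\,ds,
\]
whence $\|\Pi u'\|_2\leq(1+2\pi)\|\Pi y'\|_2$. It follows that
\[
\mathcal E(0)-\mathcal E(\tau)=\frac2p\|\Pi y'\|_2^2\geq\frac{\pi}{(1+2\pi)^2}\,\mathcal E(0)\geq\frac{\mathcal E(0)}{17}.
\]
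Now $(16/17)^{46}<1/16$, and $\mathcal E$ lies between $\|y\|^2+\|y'\|^2$ and four times this quantity. So \eqref{EqT} holds with $T:=46\tau$, and $T\|C_F\|\leq460\pi p<1500p$.

Suppose that $GF$ is balanced for a regular $G$ with $\deg G<q$. The rows of the regular polynomial $F^\sharp G^\sharp G$ lie in $\mathcal K$ and have degree at most $2q$. At least one of them involves $k_p$, so $\kappa_p\leq2q$ by \eqref{EqDegree}. By Lemma \ref{LemK}(iii), $K_1F=L_1(z^2)$ with $L_1$ monic of degree at most $q+1$.

Consider the solution $y$ with $y(0)=0$ and $y'(0)=h$. Since $\Pi\mathcal V=\{0\}$, induction on $j$ gives
\[
y^{(2j)}(0)=0,\qquad y^{(2j+1)}(0)=(-\Omega^2)^jh,\qquad j=0,\dots,q .
\]
The equation $L_1(d^2/dt^2)y=0$ then forces all derivatives of even order to vanish at $0$. In particular $0=y^{(2q+2)}(0)=-p^{-1}\Pi(-\Omega^2)^qh$. Thus $\Omega^{2q}h\in\mathcal V$, contrary to linear independence. Hence $\deg G\geq q=p/2$.
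\end{proof}

\section{Main results}\label{SectionMain}

The balanced multiples constructed above need not be monic matrix polynomials, so Zhan's theorem does not cover all of them. We therefore begin by extending it. In place of the Hankel matrices of \cite{Zhan} we use the Cayley transform and the argument inequality for positive real functions, two classical tools of network theory \cite{Bru}.

The following fact will be used twice: if $B$ is bounded below and is a norm limit of invertible operators $B_j$, then $B$ is invertible. Indeed, the norms $\|B_j^{-1}\|$ are eventually bounded, so $\|B_j^{-1}B-I\|<1$ for large $j$.

\begin{proposition}\label{ProBalanced}
Let $H$ be an operator polynomial.
\begin{enumerate}
\item[(i)] If $H$ satisfies {\rm(HN)}, then $H$ is balanced and Hurwitz stable.
\item[(ii)] If $H$ is balanced and Hurwitz stable, and either $\HH=\C^p$ or $H$ is monic, then $H$ satisfies {\rm(HN)}.
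\end{enumerate}
\end{proposition}

\begin{proof}
Put $Z(z):=-zR_H(z^2)$ wherever this is defined, so that $H(z)=(I+Z(z))H_e(z^2)$.

(i) By (d), $R_H(t)$ is self-adjoint for $t>0$. So $H_e^\vee H_o=H_o^\vee H_e$, and $H$ is balanced. For $h\in\HH$, the scalar Herglotz-Nevanlinna function $\langle R_H(w)h,h\rangle$ is holomorphic and nonpositive on $(0,\infty)$. The integral representation of Stieltjes functions \cite[Appendix]{KN} gives
\[
-\langle R_H(w)h,h\rangle=\gamma+\int_{[0,\infty)}\frac{d\rho(t)}{t+w},\qquad w\notin(-\infty,0],
\]
with $\gamma\geq0$ and a nonnegative measure $\rho$. For $\Re z>0$ and $t\geq0$, the number $z/(t+z^2)=(z+t/z)^{-1}$ has positive real part. Hence $\Re Z(z)\succeq0$. Together with (a), this shows that $H(z)$ is invertible for $\Re z>0$.

The operator $H(0)=H_e(0)$ is invertible by (a). Let $\omega\neq0$ be real. As $H$ is balanced, $\|H(\ii\omega)h\|=\|H(-\ii\omega)h\|$, and the parallelogram law gives
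\[
\|H(\ii\omega)h\|^2=\|H_e(-\omega^2)h\|^2+\omega^2\|H_o(-\omega^2)h\|^2 .
\]
By (b), $H(\ii\omega)$ is bounded below. It is a limit of invertible operators, hence invertible.

(ii) The function $S(z):=H(-z)H(z)^{-1}$ is holomorphic on the closed right half-plane and isometric on the imaginary axis. It has a limit at infinity. For monic $H$ this is clear, and in the matrix case $S$ is rational and bounded on the imaginary axis. By the maximum principle, $\|S(z)\|\leq1$ for $\Re z\geq0$.

The harmonic functions $\Re\langle(I+S(z))h,h\rangle$ are therefore nonnegative. Since $S(0)=I$, there is a point $z_0>0$ at which they are at least $\|h\|^2$ for all $h$. Harnack's inequality yields $\Re(I+S(z))\succ0$ for $\Re z>0$. Thus $I+S(z)=2H_e(z^2)H(z)^{-1}$ is invertible there. As $H_e(0)=H(0)$ is invertible too, (a) holds. Every complex number is $z^2$ for some $z$ with $\Re z\geq0$, and then $H_e(z^2)+zH_o(z^2)$ is invertible. This proves (b).

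In the open right half-plane $Z=(I-S)(I+S)^{-1}$, so $\Re Z\succeq0$. Since $H$ is balanced, $Z$ is self-adjoint on $(0,\infty)$, and (d) follows.

Finally, fix $h$ and let $f(z):=\langle Z(z)h,h\rangle$. Unless $f\equiv0$, it maps both the open right half-plane and the ray $(0,\infty)$ into themselves. The hyperbolic distance from $z$ to this ray is an increasing function of $|\arg z|$. So the Schwarz-Pick lemma gives $|\arg f(z)|\leq|\arg z|$. For $0<\arg z<\pi/2$ we obtain $-\pi<\arg(f(z)/z)\leq0$. Hence $\langle R_H(z^2)h,h\rangle=-f(z)/z$ has nonnegative imaginary part, which is (c).
\end{proof}

We can now state the stability criterion for arbitrary regular matrix polynomials.

\begin{theorem}\label{ThmMain}
For a regular $p\times p$ matrix polynomial $F$ of degree $n$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $F$ is Hurwitz stable;
\item[(ii)] $F$ has no zeros on the imaginary axis, and $GF$ satisfies {\rm(HN)} for every Hurwitz stable $G$ such that $GF$ is balanced;
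\item[(iii)] $GF$ satisfies {\rm(HN)} for some $G$ with $\deg G\leq\nu(n,p)$;
\item[(iv)] $GF$ satisfies {\rm(HN)} for some $p\times p$ matrix polynomial $G$.
\end{enumerate}
If $F$ is monic, then $G$ in {\rm(iii)} can be taken monic. For no pair $(n,p)$ can $\nu(n,p)$ be lowered, even for monic $F$. For real monic $F$ one can require instead that $G$ be real and monic with $\deg G\leq\lfloor np/2\rfloor$, and this bound cannot be lowered when $n$ and $p$ are even.
\end{theorem}

\begin{proof}
A product of Hurwitz stable polynomials is Hurwitz stable, so (i) implies (ii) by Proposition \ref{ProBalanced}(ii). Statement (ii) implies (iii) by Theorem \ref{ThmMatrixMult}(i), and (iii) clearly implies (iv). If (iv) holds, then $\det G\det F$ has no zeros in the closed right half-plane by Proposition \ref{ProBalanced}(i), which gives (i).

The monic and real choices of $G$ come from Theorem \ref{ThmMatrixMult}(i) and (ii). By Proposition \ref{ProBalanced}(i), any $G$ as in (iv) is regular and makes $GF$ balanced. So the optimality assertions follow from Theorem \ref{ThmMatrixMult}(iii).
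\end{proof}

\begin{remark}
Under the hypotheses of Zhan's theorem $F$ is balanced, so $G=I$ is admissible. If (a) and (c) hold, then $R_F$ is nondecreasing on $(0,\infty)$. For even degree it tends to $0$, so (d) is automatic, and (a)--(c) imply stability with no regularity condition on $F_o$. For odd degree, (d) says that $\lim_{z\to\infty}R_F(z)$ exists and is nonpositive. The limit is then $-A_1^{-1}$, hence negative definite, which is Zhan's last condition.
\end{remark}

The next criterion holds in infinite dimension. For monic matrix polynomials it also provides a degree bound that does not involve the size.

\begin{theorem}\label{ThmMainOperator}
A monic operator polynomial $F$ is Hurwitz stable if and only if $GF$ satisfies {\rm(HN)} for some operator polynomial $G$. In this case, for any $T$ as in \eqref{EqT}, one can take $G$ monic and Hurwitz stable with
\[
\deg G\leq\lceil\ee\,T\|C_F\|\rceil .
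\]
The constant $\ee$ cannot be replaced by a number less than $1/3000$, even for real quadratic matrix polynomials.
\end{theorem}

\begin{proof}
If $F$ is Hurwitz stable, take $G$ from Theorem \ref{ThmOperatorMult}(i). Then $GF$ is monic, balanced and Hurwitz stable, and Proposition \ref{ProBalanced}(ii) applies.

Conversely, let $GF$ satisfy (HN). By Proposition \ref{ProBalanced}(i), $F(z)$ is bounded below at each point of the closed right half-plane. The points where it is invertible form a relatively open and closed subset of this half-plane. The subset is nonempty because $F$ is monic. So it is the whole half-plane.

The last assertion follows from Proposition \ref{ProBalanced}(i) and Theorem \ref{ThmOperatorMult}(ii) with $p$ large.
\end{proof}

The worst case in Theorem \ref{ThmMain} can exceed $n$ only if a block Hurwitz matrix is singular. Put $A_k:=0$ for $k\notin\{0,\dots,n\}$, and regard the empty matrix as nonsingular.

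\begin{corollary}\label{CorGeneric}
Let $F$ be a monic $p\times p$ matrix polynomial of degree $n$ such that $[A_{2j-i}]_{i,j=1}^{n-1}$ is nonsingular. Then $F$ is Hurwitz stable if and only if $GF$ satisfies {\rm(HN)} for some monic $G$ with $\deg G\leq n$. For an open dense subset of the monic Hurwitz stable complex $p\times p$ polynomials of degree $n$, the least degree of a $G$ such that $GF$ satisfies {\rm(HN)} is exactly $n$.
\end{corollary}

\begin{proof}
For a row $k(z)=\sum_{i=1}^{n-1}c_iz^{n-1-i}$, the coefficient of $z^{2n-1-2j}$ in $kF$ is $\sum_ic_iA_{2j-i}$. So the hypothesis says that $\mathcal K$ has no nonzero element of degree at most $n-2$. By Lemma \ref{LemK}(i) and (iii), all $\kappa_i$ equal $n$. The first assertion follows from \eqref{EqKappa} and Theorem \ref{ThmMain}.

The determinant of $[A_{2j-i}]$ is a polynomial in the entries of the coefficients. It is nonzero for $F=(z+1)^nI$, since then every $k\in\mathcal K$ is divisible by $(z-1)^n$. Its nonvanishing is thus an open and dense condition. The condition on $\sigma(F)$ in Proposition \ref{ProExact} is open, and it is dense because $F(z+\ii\varepsilon)$ meets it for all small real $\varepsilon\neq0$. When both conditions hold, that proposition gives $\deg G\geq\kappa_p=n$.
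\end{proof}

We close with a stable polynomial to which the criterion cannot be applied without a multiplier.

\begin{example}
Let
\[
F(z):=\begin{bmatrix}z+1&2\\0&z+1\end{bmatrix},\qquad\text{so that}\qquad R_F(z)\equiv\begin{bmatrix}-1&2\\0&-1\end{bmatrix}.
\]
The polynomial $F$ is Hurwitz stable. Yet $R_F$ is not self-adjoint, and its imaginary part is indefinite. The construction of Section \ref{SectionMult} gives $K_1(z)=-F(-z)$ and
\[
G(z)=\begin{bmatrix}z&-1\\1&z+2\end{bmatrix},\qquad
H(z):=G(z)F(z)=z^2I+z\begin{bmatrix}1&1\\1&3\end{bmatrix}+\begin{bmatrix}0&-1\\1&4\end{bmatrix}.
\]
Here $H_o$ is an invertible constant matrix, $\sigma(H_e)=\{-2\pm\sqrt3\}$, and
\[
R_H(z)=-2\left(z\begin{bmatrix}3&-1\\-1&1\end{bmatrix}+\begin{bmatrix}1&-1\\-1&3\end{bmatrix}\right)^{-1}.
\]
Both matrices in the last formula are positive definite, so $H$ satisfies (HN).
\end{example}

\end{document}
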